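# Worst-Case Optimal EJR+ Guarantees for Mixed Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed voting rule for participatory budgeting, each rule must keep the projects selected before it. Baychkov, Brill, and Utke (2026) prove a proportionality guarantee for the Method of Equal Shares (MES) in this position, using their *Value-Based* pre-allocation of voter budgets. They leave open whether it is optimal for general pre-selected sets and satisfaction functions. We study the best guarantee that any rule can give in terms of the pre-selected projects, the budget, and an upper bound on the threshold value used by Value-Based.

For each of EJR+ and Strong EJR+ (up to any project), we show that one polynomial-time rule attains this guarantee for every pre-selected set. We also give a formula for the guarantee, valid when projects may have arbitrary satisfaction values, and for cost satisfaction when the threshold is small. Value-Based can miss the optimum by a factor linear in the number $n$ of voters. For cost satisfaction, restoring EJR+ costs at most twice the largest shortfall of a single voter group, and the factor 2 is tight. Finally, we construct a pre-selected set for which 4 units of money always restore a given level of EJR+, while MES can fail with $\Omega(n/\log^3 n)$ units under every pre-allocation based on these data.

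## 1 Introduction

In Participatory Budgeting (PB), voters decide which projects to fund from a common budget. Part of the outcome may be fixed before a voting rule is applied, for example by legal commitments or by another rule. Baychkov, Brill, and Utke (2026) formalize this through *mixed voting rules*, in which several rules spend the budget in turn. In their main example, Greedy first funds the most popular projects. The Method of Equal Shares (MES) then tries to make the result proportional.

To adapt MES, they charge voters for the pre-selected projects and give the remaining money to those who were charged least. Their best guarantee comes from the *Value-Based* pre-allocation. This method sees the unselected projects only through a *threshold value*, which is roughly the popularity of the best project still available. In their Appendix F, they argue that Value-Based is optimal among pre-allocations with this information when one project is pre-selected, satisfaction equals cost, and enough voters disapprove of that project. Larger pre-selected sets and other satisfaction functions are left open.

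We address this question and allow arbitrary rules as competitors. The trivial guarantee is known to be tight for the worst pre-selected set (their Proposition 1). We ask for the best guarantee for *each* pre-selected set, taking the worst case only over the unselected projects.

**Our Contribution.** We consider EJR+ and Strong EJR+, always up to any project.

- For either axiom, a greedy polynomial-time rule attains the best possible guarantee for every pre-selected set and every bound on the threshold (Section 3). The matching lower bound turns any run of the rule into an instance in which all of its purchases are unavoidable.
- We characterize this guarantee by a formula when satisfaction values are arbitrary, and for cost satisfaction when the threshold is small (Section 4). In these cases MES attains it with a new pre-allocation. Value-Based does not: directly after Greedy, it can violate $\frac{12}{n+5}$-budget EJR+ where full Strong EJR+ can be guaranteed.
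- For cost satisfaction and any threshold, restoring EJR+ costs at most twice the largest shortfall of one voter group, however many groups are underrepresented (Section 5). The factor 2 is tight, already for unit costs.
- For large thresholds, MES can be far from optimal under all pre-allocations with the information above (Section 6). It can fail to reach a target level with $\Omega(n/\log^3 n)$ times the money that suffices for our rule.

**Related Work.** MES for PB is due to Peters, Pierczyński, and Skowron (2021). Brill and Peters (2023) introduced EJR+ and the Greedy Justified Candidate Rule. Our rule adapts theirs, and our contribution is its optimality. Skowron (2026) extended EJR+ to additive satisfaction and introduced Strong EJR+. We use his procedure for finding violations and his analysis of MES payments. Dong and Peters (2026) characterize EJR+ through operations that delete candidates and modify ballots, and our first lower bound uses similar operations.

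Brill and Peters (2024) complete proportional committees to improve welfare or coverage, which reverses our order of objectives. Elkind et al. (2023) study small candidate sets that provide justified representation. Becker and Frank (2025) optimize the quota on a single multiwinner instance and show that this is NP-hard for justified representation. We do not claim optimality on single instances.

## 2 Preliminaries

An *instance* has voters $N=[n]$, a finite set of projects $P$ with costs $c(p)>0$, and a budget $B$. Voter $i$ derives satisfaction $\mu_i(p)\ge0$ from project $p$. Costs and satisfactions extend additively to sets. The set of supporters $N_p=\{i:\mu_i(p)>0\}$ is nonempty. We consider four *models*:

- *cost satisfaction*, where $\mu_i(p)\in\{0,c(p)\}$;
- *cardinality satisfaction*, where $\mu_i(p)\in\{0,1\}$;
- *weighted satisfaction*, where $\mu_i(p)\in\{0,\mu(p)\}$ for arbitrary numbers $\mu(p)>0$;
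- *additive satisfaction*, where there is no restriction.

The *value* of $p$ to a group $S\subseteq N$ is $v_S(p)=\sum_{i\in S}\mu_i(p)/c(p)$, and $v(p)=v_N(p)$. For cost satisfaction, $v_S(p)=|S\cap N_p|$. We write $x^+=\max\{x,0\}$.

**Proportionality.** For $W\subseteq P$, $S\subseteq N$ and $w>0$, the *load* of voter $i$ is

$$L_i(W,S,w)=\frac{\mu_i(W)}{w}\ \text{ for EJR+},\qquad L_i(W,S,w)=\sum_{p\in W}\frac{\mu_i(p)}{\max\{v_S(p),w\}}\ \text{ for Strong EJR+}.$$

Both loads are additive in $W$ and nonincreasing in $S$ and in $w$.

**Definition 1.** A pair $(p,S)$ with $p\in P\setminus W$ and $v_S(p)>0$ is a *$q$-violation* of $W$ if $L_i(W\cup\{p\},S,v_S(p))\le q$ for all $i\in S$. If there is no such pair, $W$ satisfies the axiom *at level $q$*.

These are the weak and strong axioms of Skowron (2026). Level $q=\beta B/n$ corresponds to "$\beta$-budget (Strong) EJR+ up to any project" in Baychkov et al. In particular, for cost satisfaction, $W$ violates EJR+ at level $q$ exactly if some $p\notin W$ and some nonempty $S\subseteq N_p$ satisfy $\mu_i(W)+c(p)\le q|S|$ for all $i\in S$. Unless stated otherwise, we fix either axiom and any of the four models.

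**Pre-selected projects.** A rule within a mixed rule receives a set $P_0\subseteq P$ and a rule budget $B'\le B$. It has $R=B'-c(P_0)>0$ to spend. It returns a *completion*, that is, a set $W$ with $P_0\subseteq W\subseteq P$ and $c(W)\le B'$. Let $U(p)=\{p'\in P_0:v(p')\ge v(p)\}$. The *threshold value* is

$$v^*=\max\{v(p): p\in P\setminus P_0,\ c(U(p))+c(p)\le B'\},$$

or $0$ if no project qualifies.

**Definition 2.** A *stage* consists of $N$, $B$, $B'$, the set $P_0$ with its costs and satisfactions, and a number $\theta>0$. Its class $\mathcal I$ contains all instances of the model that agree with these data and have $v^*\le\theta$. A level $q$ is *attainable* if every instance in $\mathcal I$ has a completion without a $q$-violation.

No rule can guarantee an unattainable level on $\mathcal I$, whatever its running time. Every level below an attainable one is attainable.

Call a project *oversized* if $v(p)>\theta$ and $c(U(p))+c(p)>B'$. An instance has $v^*\le\theta$ exactly if each project outside $P_0$ has value at most $\theta$ or is oversized. Oversized projects cost more than $R$, so no completion contains one.

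Call a level $q$ *blocked* if the model allows an oversized project $p$ and a group $S$ such that $(p,S)$ is a $q$-violation of $P_0$. The instance with projects $P_0\cup\{p\}$ shows that blocked levels are unattainable.

**Method of Equal Shares.** MES starts from $P_0$ and voter budgets $b_i\ge0$ with total at most $R$. For each unselected $p$, let $\rho(p)$ be the smallest $\rho$ with $\sum_i\min\{b_i,\rho\mu_i(p)\}=c(p)$. MES buys a project minimizing $\rho(p)$, deducts these payments, and repeats until no project can be paid for.

The Value-Based pre-allocation sets $\pi_i=\sum_{p\in P_0}\mu_i(p)/\max\{v(p),v^*\}$ and $b_i=(q_V-\pi_i)^+$, where $q_V$ is chosen so that $\sum_i b_i=R$. The guarantee proved by Baychkov et al. is level $q_V$.

## 3 An Optimal Rule

We first describe a procedure that reaches a given level without regard to the budget.

**Method 1 (Repair$_q$).** Start with $W=P_0$. While $W$ has a $q$-violation, choose one, $(p,S)$, that maximizes $v_S(p)$ and, subject to that, $|S|$. Add $p$ to $W$. Break remaining ties by a fixed order. $\diamond$

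Each step takes polynomial time by the procedure of Skowron (2026, Theorem 4). For a given $p$, start with $S=N$ and delete voters whose load exceeds $q$, until there are none or $v_S(p)=0$. Loads only grow as $S$ shrinks, so no member of a violating group is ever deleted. If $p$ has a violating group, the procedure therefore finds one containing all the others.

Suppose that Repair$_q$ chooses $(p_1,S_1),\dots,(p_m,S_m)$. Write $w_j=v_{S_j}(p_j)$ and $W_j=P_0\cup\{p_1,\dots,p_j\}$. The *trimmed instance* is obtained by deleting all projects outside $W_m$ and setting $\mu_i(p_j)=0$ whenever $i\notin S_j$. It belongs to the same model. We denote its loads by $L'$.

**Lemma 1.** *We have $w_1\ge\dots\ge w_m$ and $S_1\supseteq\dots\supseteq S_m$. Moreover,*

$$L'_i(W_m,S_j,w_j)\le q\qquad\text{for all } j\in[m] \text{ and } i\in S_j. \tag{1}$$

*In the trimmed instance, every $W$ with $P_0\subseteq W\subsetneq W_m$ has a $q$-violation.*

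*Proof.* Let $j<k$. Since $W_{j-1}\cup\{p_k\}\subseteq W_k$, the pair $(p_k,S_k)$ was already a violation at step $j$. Hence $w_j\ge w_k$.

Let $S=S_j\cup S_k$ and $w=v_S(p_j)\ge w_j$. By monotonicity, $L_i(W_j,S,w)$ is at most $L_i(W_j,S_j,w_j)\le q$ for $i\in S_j$, and at most $L_i(W_k,S_k,w_k)\le q$ for $i\in S_k$. So $(p_j,S)$ was also a violation at step $j$. The choice made in that step forces $S=S_j$.

For (1), take $i\in S_j$ and let $k\ge j$ be the last index with $i\in S_k$. After trimming, $i$ supports none of $p_{k+1},\dots,p_m$. Because the groups are nested, trimming does not change the satisfaction of any voter in $S_k$ from any project in $W_k$. Therefore

$$L'_i(W_m,S_j,w_j)\le L'_i(W_m,S_k,w_k)=L_i(W_k,S_k,w_k)\le q.$$

Finally, the value of $p_j$ to $S_j$ is still $w_j$ after trimming. By (1), $(p_j,S_j)$ is a $q$-violation of every $W\subseteq W_m$ that omits $p_j$. ∎

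**Theorem 1.** *For either axiom and each of the four models, the following hold.*

*(a) A level $q$ is attainable at a stage if and only if Repair$_q$ spends at most $R$ on every instance in $\mathcal I$.*

*(b) There is a polynomial-time rule for rational inputs that, for every stage and every instance in its class, returns a completion satisfying the axiom at all attainable levels. The rule does not use $\theta$.*

*Proof.* (a) The output of Repair$_q$ has no $q$-violation, which gives the "if" direction. Conversely, let $q$ be attainable and run Repair$_q$ on an instance in $\mathcal I$. Each $(p_j,S_j)$ is also a $q$-violation of $P_0$. Since $q$ is not blocked, $p_j$ is not oversized, so $v(p_j)\le\theta$. Trimming does not increase values, so the trimmed instance lies in $\mathcal I$. It thus has a completion without a $q$-violation. By Lemma 1, this completion is $W_m$, and so $c(W_m)\le B'$.

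(b) If $c(P)\le B'$, select $P$. Otherwise, scale all costs, budgets and satisfactions by a common factor to make them integers. Call a number *critical* if it equals $L_i(W\cup\{p\},S,v_S(p))$ for some $i,W,p,S$. Critical numbers lie between $0$ and $Q=c(P)\sum_i\mu_i(P)$. Their denominators are at most $\Lambda=\prod_{p\in P}\sum_i\mu_i(p)$, so distinct critical numbers differ by at least $\Lambda^{-2}$.

Repair$_0$ adds nothing, and Repair$_Q$ adds everything. In polynomial time, bisection finds $q^-<q^+<q^-+\Lambda^{-2}$ such that Repair stays within budget at $q^-$ but not at $q^+$. Return the outcome $W$ for $q^-$.

The two runs differ, so $(q^-,q^+]$ contains exactly one critical number $\lambda$. Repair behaves identically at $\lambda$ and at $q^+$. By (a), every attainable level $q$ is below $\lambda$. For such $q$, every $q$-violation is a $q^-$-violation, and $W$ has none. ∎

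## 4 A Formula for the Optimal Guarantee

Theorem 1 identifies an optimal rule without saying which levels are attainable. We now characterize these levels in the weighted and additive models, and for cost satisfaction with a small threshold.

### 4.1 The Peeling Pre-Allocation

Fix a stage and a level $q$. The sets $S$ with $L_i(P_0,S,\theta)\le q$ for all $i\in S$ are closed under union. Let $K$ be the largest one, which may be empty. It is found by starting from $N$ and repeatedly deleting voters whose load exceeds $q$.

**Method 2 (Peeling).** The *need* of voter $i$ is $d_i=q-L_i(P_0,K,\theta)$ if $i\in K$, and $d_i=0$ otherwise. Let $\Phi(q)=\sum_i d_i$. If $\Phi(q)\le R$, give each voter her need and distribute the rest arbitrarily. $\diamond$

For Strong EJR+ and $\theta=v^*$, the Value-Based payments are $\pi_i=L_i(P_0,N,\theta)$. Peeling replaces $N$ by $K$, so deleted voters no longer share the cost of pre-selected projects.

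**Theorem 2.** *Fix a stage and a level $q$.*

*(a) If $q$ is not blocked and $\Phi(q)\le R$, then MES with Peeling leaves no $q$-violation on any instance in $\mathcal I$.*

*(b) Suppose that satisfaction is weighted or additive, or that it is cost satisfaction with $\theta\in[n]$ and $q\theta\le\max\{R,\Phi(q)\}$. Then $q$ is attainable if and only if it is not blocked and $\Phi(q)\le R$.*

*Proof.* (a) Suppose that the outcome $W$ has a $q$-violation $(p,S)$, and let $w=v_S(p)$. This pair is also a violation of $P_0$. Hence $p$ is not oversized, and $w\le\theta$. Every $i\in S$ then has $L_i(P_0,S,\theta)\le L_i(P_0,S,w)\le q$, so $S\subseteq K$. The initial budget of $i\in S$ is therefore at least

$$d_i\ \ge\ q-L_i(P_0,S,w)\ \ge\ L_i(W\setminus P_0,S,w)+\mu_i(p)/w. \tag{2}$$

We now follow Skowron (2026, Theorem 3). We claim that each $i\in S$ pays at most $L_i(\{p'\},S,w)$ for each purchase $p'$. Assume this for all purchases before $p'$. By (2), each $i\in S$ still holds at least $L_i(\{p'\},S,w)+\mu_i(p)/w$.

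Thus $S$ can pay for $p$ at rate $1/w$, and $\rho(p')\le1/w$. For Strong EJR+ with $v_S(p')>w$, the group can also pay for $p'$ at rate $1/v_S(p')$, so $\rho(p')\le1/v_S(p')$. This proves the claim by induction.

When MES stops, each $i\in S$ still holds at least $\mu_i(p)/w$. These amounts sum to $c(p)$, a contradiction.

(b) It remains to show that $q$ is unattainable if $\Phi=\Phi(q)>R$. We construct projects of value $\theta$ and total cost $\Phi$, supported only by voters in $K$, from which each voter $i$ derives total satisfaction $\theta d_i$.

In the weighted and additive models, give each voter with $d_i>0$ a project that only she supports, with cost $d_i$ and satisfaction $\theta d_i$.

For cost satisfaction, we use the wrap-around construction of McNaughton (1959). Partition $[0,\theta\Phi)$ into half-open intervals, one of length $\theta d_i$ for each voter $i$. For $t\in[0,\Phi)$, let $G(t)$ consist of the owners of the points $t,t+\Phi,\dots,t+(\theta-1)\Phi$. These are $\theta$ distinct voters, since $\theta d_i\le\theta q\le\Phi$. Split $[0,\Phi)$ into finitely many intervals on which $G$ is constant. For each, create a project supported by $G(t)$ whose cost is the length of the interval.

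In both cases, adding these projects to $P_0$ gives an instance in $\mathcal I$. Every completion $W$ omits some new project $p$. We have $v_K(p)=\theta$, and each $i\in K$ satisfies

$$L_i(W\cup\{p\},K,\theta)\le L_i(P_0,K,\theta)+d_i=q.$$

So $(p,K)$ is a $q$-violation. ∎

The new projects can be split into parts of the same value and of cost at most $R$. The lower bound therefore also holds if the threshold value is known to equal $\theta$.

The condition for cost satisfaction holds whenever at least $\theta$ voters support nothing in $P_0$, because each of them has need $q$. This is the assumption that Baychkov et al. make for a single pre-selected project. The condition also holds for all levels up to $B/n$ if $\theta/n$ is at most the available budget share $R/B$.

**Corollary 1.** *Consider cost satisfaction and a stage with $\theta\in[n]$ and $\theta/n\le R/B$. Let $u_1\le\dots\le u_n$ be the voters' satisfactions from $P_0$, and let $\kappa_s=B'-c(\{p\in P_0:|N_p|\ge s\})$. A level $q\le B/n$ of EJR+ is attainable if and only if*

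$$\sum_{i\in N}\Big(q-\frac{u_i}{\theta}\Big)^+\le R\qquad\text{and}\qquad qs\le u_s+\kappa_s\ \text{ for all } s\in\{\theta+1,\dots,n\}.$$

*Proof.* We have $q\theta\le R$, and the sum equals $\Phi(q)$. It remains to show that the second condition fails exactly if $q$ is blocked.

If it fails for $s$, a project of cost $qs-u_s$ supported by the $s$ least satisfied voters blocks $q$. Conversely, suppose that an oversized $p$ blocks $q$ with a group of $s$ of its supporters. Then $qs\ge c(p)>R\ge q\theta$, so $s>\theta$. Also $qs\ge u_s+c(p)>u_s+\kappa_{|N_p|}\ge u_s+\kappa_s$. ∎

### 4.2 How Far Is Value-Based from Optimal?

Consider Strong EJR+ with $\theta=v^*$. If no payment $\pi_i$ exceeds $q_V$, then every $q>q_V$ has $K=N$ and $\Phi(q)>R$. In that case no rule improves on Value-Based wherever Theorem 2(b) applies. Otherwise, the loss can be large.

**Theorem 3.** *For cost satisfaction and every $n=4m-1$ with integer $m\ge3$, there is a stage at which $1$-budget Strong EJR+ is attainable and whose class contains an instance with the following properties. Greedy with budget $c(P_0)$ selects $P_0$. MES with Value-Based then violates $\frac{12}{n+5}$-budget EJR+, and no further project fits in the budget.*

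*Proof.* The voters are $0,1,\dots,m$ and a set $H$ of $3m-2$ others. Let $B=B'=n$, so that levels equal budget shares, and let $\theta=1$. The set $P_0$ contains:

- for each $j\in[m]$, a project of cost $3$ supported by $H\cup\{j\}$;
- one project of cost $m-2$ supported by two members of $H$.

Thus $R=1$. Consider Strong EJR+ at level $1$. Each member of $H$ has load at least $3m/(3m-1)>1$ and is deleted. Each $j\in[m]$ then has load $3$ and is deleted too. So $K=\{0\}$ and $\Phi(1)=R$.

Suppose that an oversized $p$ and a group $S$ block level $1$. Let $s=|S\cap N_p|$. Then $s\ge c(p)>1$. Moreover, either $|N_p|=s=2$, or $|N_p|\ge3$ and $c(p)>n-3m=m-1$.

If $s>3m-1$, then $S\cap N_p$ contains a member of $H$, whose load is at least $(3m+c(p))/n>1$. So $s\le3m-1$. Any member of $H$ in $S$ would now have load at least $3m/(3m-1)$, so $S\cap H=\emptyset$. It follows that $2\le s\le m+1$ and that $S\cap N_p$ contains some $j\in[m]$. Her load is $(3+c(p))/s$, which exceeds $1$ both for $s=2$ and for $c(p)>m-1$. Hence level $1$ is not blocked, and it is attainable by Theorem 2(a).

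With $v^*=1$, Value-Based sets $\pi_0=0$, $\pi_j=3/(3m-1)$ for $j\in[m]$, and $\pi_i>1$ for $i\in H$. This gives

$$\frac{3}{3m-1}<q_V=\frac{6m-1}{(3m-1)(m+1)}<\frac{3}{m+1}.$$

Add a project of cost $q_V-\pi_j$ supported only by $j$, for each $j\in[m]$. Add one of cost $3/(m+1)$ supported only by voter $0$. Then $v^*=1$, and Greedy with budget $n-1$ selects $P_0$.

MES buys the projects of voters $1,\dots,m$. The remaining amount $q_V$ does not cover the project of voter $0$. She has satisfaction zero, which is a violation at level $3/(m+1)=12/(n+5)$. ∎

## 5 The Cost of Restoring EJR+

From now on we consider EJR+ with cost satisfaction and assume nothing about the threshold. Number the voters so that $u_i=\mu_i(P_0)$ is nondecreasing in $i$.

**Definition 3.** The *shortfall* of $P_0$ at level $q$ is

$$D=\max_{\emptyset\ne S\subseteq N}\Big(q|S|-\max_{i\in S}u_i\Big)^+=\max_{s\in[n]}\,(qs-u_s)^+.$$

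Thus $D$ is the largest amount by which the best-off member of a group falls below the group's entitlement. It depends only on $P_0$ and $q$. When groups overlap, spending $D$ may not suffice.

**Example 1.** Let $q=1/2$ and $u=(0,0,0,1,1)$, so that $D=3/2$. Consider two unit-cost projects with supporters $\{1,2,3,4\}$ and $\{1,2,3,5\}$. If either is omitted, all four of its supporters have satisfaction at most $1$, which gives a violation. Both must be bought. $\diamond$

**Theorem 4.** *Consider EJR+ with cost satisfaction, and let $P_0$ have shortfall $D$ at level $q$.*

*(a) Repair$_q$ spends at most $2D$ on every instance containing $P_0$. On some such instance, reaching level $q$ costs at least $D$.*

*(b) If all projects have cost $1$, the same holds with $\lfloor D\rfloor$ in place of $D$.*

*(c) For every integer $k\ge1$, there is a unit-cost instance with a pre-selected set and a level for which $D=k+\frac12$ and $2k$ further projects are needed. Hence the factor $2$ is optimal in both (a) and (b).*

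*Proof.* For the lower bounds in (a) and (b), assume $D>0$ and let $s$ attain the maximum in Definition 3. Add one project of cost $D$, or $\lfloor D\rfloor$ projects of cost $1$, supported by $[s]$. Omitting any of them gives a violation.

For the upper bounds, we find a group with a large shortfall by averaging along the run of Repair$_q$. Suppose it spends $T>0$. In the notation of Lemma 1, let $G_j=S_j\cap N_{p_j}$ and $x_i=\sum_{j:\,i\in G_j}c(p_j)$. Put $\ell_j=q|G_j|$ for (a) and $\ell_j=\lfloor q|G_j|\rfloor$ for (b). Since $w_j=|G_j|$, the lemma shows that $\ell_j$ is nonincreasing in $j$ and that

$$u_i+x_i\le\ell_j\le q|G_j|\qquad\text{for all } i\in G_j. \tag{3}$$

Partition $[0,T)$ into consecutive half-open intervals of lengths $c(p_1),\dots,c(p_m)$. On the $j$-th interval, let $G(t)=G_j$ and $\ell(t)=\ell_j$. Define $\tau=\sup\{t<T:\ell(t)>t\}$. Then $0<\tau\le T$. By monotonicity and right-continuity, $\ell(t)\ge\tau$ for $t<\tau$ and $\ell(t)\le\tau$ for $t\ge\tau$.

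For $t<\tau$, put $y(t)=\ell(t)-t>0$. For each voter $i$, consider the following lengths:

$$e_i=|\{t<\tau:i\in G(t)\}|,\qquad f_i=|\{t\ge\tau:i\in G(t)\}|,\qquad h_i=|\{t<\tau:u_i\le y(t)\}|.$$

Note that $x_i=e_i+f_i$. We claim that

$$h_i\ \ge\ e_i+\tau\int_\tau^T\frac{\mathbf 1[i\in G(t)]}{\ell(t)}\,dt. \tag{4}$$

**Case 1:** $f_i=0$. For each $t<e_i$, there is some $t'\ge t$ with $i\in G(t')$. By (3), $\ell(t)\ge\ell(t')\ge u_i+e_i>u_i+t$. Hence $h_i\ge e_i$.

**Case 2:** $f_i>0$. Let $z=u_i+x_i$. By (3), $f_i\le z\le\ell(t)\le\tau$ whenever $t\ge\tau$ and $i\in G(t)$. So the integral in (4) is at most $f_i/z$. Since $y(t)\ge\tau-t$ for $t<\tau$,

$$h_i\ge\tau-u_i=e_i+f_i+(\tau-z)\ge e_i+f_i+(\tau-z)\frac{f_i}{z}=e_i+\tau\frac{f_i}{z}.$$

This proves (4). Let $F(y)=|\{i:u_i\le y\}|$. Summing (4) over all voters, multiplying by $q$, and using $q|G(t)|\ge\ell(t)$ gives

$$\int_0^\tau qF(y(t))\,dt\ \ge\ \int_0^\tau\ell(t)\,dt+\tau(T-\tau).$$

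Subtracting $\int_0^\tau y(t)\,dt$, we obtain

$$\int_0^\tau\big(qF(y(t))-y(t)\big)\,dt\ \ge\ \frac{\tau^2}{2}+\tau(T-\tau)\ \ge\ \frac{\tau T}{2}. \tag{5}$$

By Definition 3, $qF(y)-y\le D$ for all $y\ge0$. So $T\le2D$, which proves (a).

For (b), the function $\ell$ has integer values and jumps only at integers, so $\tau$ is an integer. All $u_i$ are integers, so $qF(y)-y\le D-(y-\lfloor y\rfloor)$. The fractional part of $y(t)$ has average $1/2$ on $[0,\tau)$. Thus (5) gives $T\le2D-1<2\lfloor D\rfloor+1$. As $T$ is an integer, $T\le2\lfloor D\rfloor$.

For (c), let $q=1/2$. Take $2k+1$ voters with $u_i=0$. For each $j\in[2k-1]$, take a voter $a_j$ with satisfaction $2k-j$ and a voter $a'_j$ with satisfaction $j$. These satisfactions arise from $2k-1$ pre-selected projects, the $j$-th being supported by the voters with $u_i\ge j$. For $j=0,\dots,2k-1$ we have $F(j)=2k+1+2j$, so $D=k+\frac12$.

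Add projects $p_1,\dots,p_{2k}$. The voters with $u_i=0$ support all of them. Voter $a_j$ supports $p_1,\dots,p_j$, and voter $a'_j$ supports $p_{j+1},\dots,p_{2k}$. Each new project has $4k$ supporters. Each voter has satisfaction $2k=q\cdot4k$ if everything is selected. So any omitted project forms a violation with its supporters. ∎

For $\theta=n$, it follows that the supremum of the attainable levels lies between $\min_s(u_s+R/2)/s$ and $\min_s(u_s+R)/s$. Part (b) also bounds the number of compensatory seats in a committee with some members fixed in advance. At a fixed quota, if no group is more than $k$ seats short of its lower quota, then $2k$ additional seats restore EJR+.

## 6 Limits of Pre-Allocation Methods

In the cases covered by Theorem 2(b), a suitable pre-allocation makes MES optimal. We now show that this fails for large thresholds.

Consider the following stage, with cost satisfaction. For $j=3,\dots,n$, a unit-cost project supported by $\{j,\dots,n\}$ is pre-selected. Let $B=B'=n-2+R$ and $\theta=n$. Then $u_i=(i-2)^+$, and the shortfall at level $1$ is $2$. By Theorem 4, Repair$_1$ spends at most $4$ on every instance.

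**Theorem 5.** *There is a constant $\gamma>0$ such that the following holds at this stage for all sufficiently large $n$ and all $R$ with $4\le R\le\gamma n/\log^3n$. For every profile of voter budgets with total $R$, there is an instance with $v^*=n$ on which MES, under any tie-breaking, spends all of $R$ and violates EJR+ at level $1$.*

The idea is to make a group spend its money on other projects while gaining little satisfaction. Members who are close to the group's entitlement must spend late, on projects with few supporters. Until then, voters outside the group pay in their place.

*Proof.* Fix the budgets $(b_i)_{i\in N}$. Call voter $i$ *heavy* if $b_i>1/(2n)$. Divide the heavy voters into classes of the form $\{i:2^a<2nb_i\le2^{a+1}\}$ for integers $a\ge0$. There are $O(\log n)$ nonempty classes.

**Step 1: Choosing the group.** Call $s\in[n]$ *good* if every class $C$ satisfies

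$$\sum_{i\in C:\ 1\le s-i+1\le2R}\frac{12R}{s-i+1}\ \le\ r_C(s),\qquad\text{where } r_C(s)=|\{i\in C:i>s\}|. \tag{6}$$

We count the values of $s$ that fail (6) for a fixed class $C$. The function $r_C$ is nonincreasing. Partition $[n]$ into $O(\log n)$ intervals, on each of which either $r_C=0$ or $2^e\le r_C<2^{e+1}$ for some integer $e$.

In each such interval $J$, set aside the first $\lceil2R\rceil$ values. For the remaining $s\in J$, the sum in (6) involves only members of $C$ greater than $\min J$. If $r_C=0$ on $J$, there are none, and (6) holds.

Otherwise there are fewer than $2^{e+1}$ such members. Summed over all $s$, each contributes at most $12R\eta$, where $\eta=\sum_{j\le2R}1/j=O(\log n)$. A failure requires a sum exceeding $2^e$, so at most $24R\eta$ of the remaining values fail.

Over all intervals and classes, $O(R\log^3n)$ values are not good. For small enough $\gamma$, there is a good $s\ge3$. Let $i_0$ have the largest budget in $[s]$. Put $S=[s]\setminus\{i_0\}$ and $\delta_i=s-i+1$ for $i\in S$.

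**Step 2: Arranging the payments.** Call $i\in S$ *delayed* if she is heavy and $\delta_i\le2R$. For each delayed $i$, choose two sets $O_i$ and $O'_i$, each containing $\lceil4R/\delta_i\rceil\le6R/\delta_i$ voters of her class who lie outside $[s]$. By (6), all these sets can be chosen pairwise disjoint. Name them so that $O'_i$ has at least the total budget of $O_i$.

Let $t_i$ be the total budget of $O_i$. Budgets within a class differ by a factor of at most $2$, so $t_i\ge2Rb_i/\delta_i$. For all other $i\in S$, let $O_i=\emptyset$ and $t_i=0$.

Arrange the voters in rows. For each $i\in S$, one row lists the members of $O_i$ followed by $i$. One *extra row* lists all remaining voters. Within a row, the voters occupy consecutive half-open intervals starting at $0$, with lengths equal to their budgets. The extra row contains $i_0$ and every $O'_i$, so no row is longer.

Let $g(t)$ be the number of rows longer than $t$. This function is nonincreasing and has integral $R$. Hence $g(t)\le\min\{n,R/t\}$.

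**Step 3: The instance.** Cut the interval covered by the extra row at the endpoints of all voters' intervals. For each resulting piece, create a *filler* project. Its supporters are the voters whose intervals contain the piece. Its cost is their number times the length of the piece. Buying all fillers with equal shares uses up every voter's budget exactly.

Add a project $p^*$ of cost $1/2$ supported by $S$. Finally, add a project of cost $B$ supported by everyone. MES can never buy it. It makes $v^*=n$, since no pre-selected project is unanimous.

**Step 4: The run of MES.** We show by induction that MES buys only fillers, each with equal shares. As long as this holds, each voter's remaining budget is the total length of her unbought pieces. Every unbought filler $p$ then has $\rho(p)=1/|N_p|$ and would be paid for with equal shares.

Suppose that exactly $k$ members of $S$ still have money. If $k=0$, then $p^*$ cannot be bought. If $k\ge1$, it cannot be bought at a rate below $1/k$. In that case the leftmost unbought piece is covered by the rows of these $k$ voters and by the extra row. Its filler has $\rho\le1/(k+1)$, so MES does not choose $p^*$.

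Thus MES buys all fillers, spends $R$, and omits $p^*$.

**Step 5: The violation.** Voter $i\in S$ gains satisfaction $x_i=\int_{t_i}^{t_i+b_i}g(t)\,dt$. We have $x_i\le\delta_i/2$ in each of the following cases, which cover $S$:

- if $i$ is delayed, then $x_i\le b_iR/t_i\le\delta_i/2$;
- if $\delta_i>2R$, then $x_i\le R$;
- if $i$ is not heavy, then $x_i\le nb_i\le1/2$.

For $i\ge2$, this gives $u_i+x_i+c(p^*)\le i-2+\delta_i=s-1$. For $i=1$, it gives $u_1+x_1+c(p^*)\le(s+1)/2\le s-1$. Since $|S|=s-1$, the pair $(p^*,S)$ is a violation at level $1$. ∎

Theorem 5 applies to every pre-allocation that sees the unselected projects only through $v^*$, including all four methods of Baychkov et al. The whole budget is spent, so neither a Greedy completion nor their budget-increase procedure changes the outcome.

With $R=n$, equal voter budgets reach level $1$ by Theorem 2(a), since no project is oversized and all needs are at most $1$. The lower bound is therefore tight at this stage up to a factor of $O(\log^3n)$. It concerns the money needed to reach a fixed level, and the level itself may be missed only narrowly.

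## 7 Conclusion

For EJR+ and Strong EJR+, greedy repair gives the best guarantee that can be stated in terms of the pre-selected projects, the budget, and a bound on the threshold value. MES matches it in the weighted and additive models, and for cost satisfaction with a small threshold, once Value-Based is replaced by Peeling. For cost satisfaction with an unrestricted threshold, the worst-case cost of restoring EJR+ lies between the shortfall and twice the shortfall. In that setting, MES can need far more money under any pre-allocation based on the same data.

We have no exact formula for the attainable levels under cardinality satisfaction, or under cost satisfaction with a large threshold, although Theorem 1 provides an optimal rule in both cases. We also leave open whether Theorem 5 extends to pre-allocations that inspect all unselected projects.
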